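# LOWER BOUNDS FOR THE LAGRANGIAN LINEAR SEARCH OF A TWO-STAGE FEASIBLE DIRECTION ALGORITHM, WITH FIXED AND WITH VARIABLE METRIC

Claude

*Autonomous unpublished manuscript*

**Abstract :**

Herskovits' two-stage algorithm accepts a feasible step when it sufficiently decreases a Lagrangian function whose multiplier changes at every iteration. We bound the speed of every method which keeps this test and stays in the initial level set, whatever directions it takes and whatever it knows about the problem.

On problems with two variables, one constraint and uniformly bounded derivatives, reaching an ε-Kuhn-Tucker point can require Ω(ε^{-4/3}) iterations, for all sequences of metrics and weights within given positive bounds. If the metric and the weight are fixed, it can require Ω(ε^{-3/2}).

Both exponents are attained, in any dimension, on smooth problems with one constraint whose multiplier is bounded away from zero. For the first one it is enough to switch between two multiples of the identity. These upper bounds count iterations only. They take the Armijo constant at most 1/2, and they admit directions which are not of descent, provided that the step ends with a sufficient decrease.

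**Résumé :**

On minore le nombre d'itérations de toute méthode qui conserve la recherche linéaire lagrangienne de Herskovits et reste dans l'ensemble de niveau initial. Les bornes sont d'ordre ε^{-4/3} avec une métrique variable bornée, et ε^{-3/2} avec une métrique et un poids fixes. Sous les restrictions indiquées ci-dessus, ces exposants sont atteints.

## 1. INTRODUCTION AND PRELIMINARIES

In ref. [6], Herskovits gave a feasible direction algorithm with variable metric for nonlinear programming. It will be enough for us to consider one constraint:

$$\min f(x)\quad\text{subject to}\quad g(x)\le 0,\qquad x\in\mathbb R^n. \tag{1.1}$$

The first stage of the algorithm computes a multiplier λ₀ and a direction from a matrix B and a weight r. The second stage deflects this direction into the feasible region. The step is then submitted to an Armijo test on the Lagrangian f + λ₀g. Later versions [7, 12] test the objective function instead.

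One may try to improve the method through a better update of B or r, a better second stage, or higher derivatives. We ask how much can be gained in all these ways together while the linear search is kept.

Without this search, smoothness can be fully exploited. With derivatives of order p, the feasible method of Nabou and Necoara [10] has an iteration bound of order ε^{-(p+1)/p}. Hinder and Ye [8] obtain ε^{-7/4} for Fritz John points with a second order barrier method.

Known lower bounds mostly concern a particular direction, as in Cartis, Gould and Toint [3], or a lack of information. Carmon, Duchi, Hinder and Sidford [2] prove the bound ε^{-(p+1)/p} in high dimension. Ref. [13] proves ε^{-2} for deterministic first order methods on polytopes. These arguments do not apply to a method which knows the problem.

The closest work is that of Jarre [9], who bounds from below the number of segments in every piecewise linear descent path of a function of Nesterov. We take from him the idea of counting segments regardless of how they are computed. It also appears in [1] for interior point methods.

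These geometric arguments confine the path by a fixed descent function or a fixed neighbourhood of the central path. Here the function being decreased changes at each iteration, and the method can influence it through B and r. The objective may rise, and the method may go backwards in order to move away from the boundary. Our main task is to measure what such manoeuvres can gain. They turn out to change the exponent from 3/2 to 4/3, and no further.

Section 2 states the results and section 3 introduces the examples. The lower bounds are proved in section 4 and the matching upper bounds in section 5. Section 6 gives some consequences and limitations.

### NOTATIONS

The initial point is x⁰. We put a = f(x⁰) and

$$\Omega=\{g\le0\},\qquad \Omega_a=\{x\in\Omega;\ f(x)\le a\},\qquad L(\lambda,x)=f(x)+\lambda g(x).$$

The least squares multiplier is $\bar\lambda(x)=-\nabla f^T\nabla g/|\nabla g|^2$. The symbol Δ denotes the change of a quantity during one step.

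### DEFINITIONS

**Definition 1.1 :** Let g(x) < 0, let B be symmetric positive definite, and let r > 0. The "first stage multiplier" λ₀ is given by equations (2.7) and (2.8) of [6]:

$$Bd_0=-(\nabla f+\lambda_0\nabla g),\qquad \nabla g^Td_0=-r\lambda_0\,g. \tag{1.2}$$

We write δ = ∇f + λ₀∇g. For a step from x to x⁺ we put

$$\Delta L=L(\lambda_0,x^+)-L(\lambda_0,x),\qquad L'=\delta^T(x^+-x).$$

**Definition 1.2 :** Let c ∈ (0,1). The step is "admissible" for (B,r) if the segment [x,x⁺] lies in Ω, x⁺ is a strictly feasible point of Ω_a, and

$$\Delta L\le -c\,|L'|. \tag{1.3}$$

An "admissible sequence" starts at x⁰, and its k-th step is admissible for a pair $(B^k,r^k)$.

**Definition 1.3 :** A point x ∈ Ω is an "ε-Kuhn-Tucker point" if |∇f + λ∇g| ≤ ε and λ|g| ≤ ε for some λ ≥ 0.

## 2. STATEMENT OF THE RESULTS

For a descent direction of L(λ₀,·), condition (1.3) is exactly the test (2.14) of [6]. The linear search of that paper takes place on a feasible segment, and its analysis takes all iterates to lie in a level set. We have made these two properties part of Definition 1.2. We put no condition on the direction or on the trial step lengths.

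As in conditions (2.4) and (2.5) of [6], we fix β ≥ 1 and require

$$\beta^{-1}I\preceq B^k\preceq\beta I,\qquad \beta^{-1}\le r^k\le\beta. \tag{2.1}$$

Given K ≥ 1 and σ ∈ (0,1], we call P(K,σ) the class of problems (1.1), with initial point, such that

i) g(x⁰) = −σ, Ω_a is compact, and f ≥ a − K on Ω_a.

ii) f and g are C⁵. Their derivatives of orders 1 to 5 have norm at most K at all points within distance 1/K of Ω_a.

iii) If x ∈ Ω_a and g(x) ≥ −σ, then |∇g(x)| ≥ 1/K and $\bar\lambda(x)\ge 1/K$.

**Theorem 2.1.** Given β ≥ 1 and c ∈ (0,1), there exist K, σ and γ > 0 such that the following holds for all small ε > 0.

a) There is a C^∞ problem in P(K,σ), with n = 2, on which every admissible sequence verifying (2.1) needs at least γε^{-4/3} steps to reach an ε-Kuhn-Tucker point.

b) There is a C^∞ problem in P(K,σ), with n = 2, on which every admissible sequence with a constant pair (B,r) verifying (2.1) needs at least γε^{-3/2} steps.

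**Theorem 2.2.** Let c ≤ 1/2, and fix n, K, σ and β. There exists C such that the following holds for all small ε > 0 and every problem in P(K,σ).

a) Some admissible sequence with $r^k=1$ and $B^k\in\{I,10^6I\}$ reaches an ε-Kuhn-Tucker point in at most Cε^{-4/3} steps.

b) For every constant pair (B,r) verifying (2.1), some admissible sequence reaches such a point in at most Cε^{-3/2} steps.

## 3. SOME RESULTS CONCERNING A FAMILY OF PLANE PROBLEMS

Write x = (u,y) and s = y − cos u, so that ∇s = (sin u, 1). Let σ₀ = 10⁻⁴. Fix a C^∞ function ω which equals s for s ≤ σ₀/2, is positive on (0,σ₀), is negative beyond σ₀, and has ω′(σ₀) < 0. Consider

$$f=\Lambda(u)\,s+\tfrac M2s^2+\varphi(u),\qquad g=-\omega(s), \tag{3.1}$$

where

$$\Lambda(u)=1+\alpha\sin u,\qquad \varphi(u)=\frac\sigma2\Big(\frac uU-3\Big)^2,\qquad U=\frac\sigma\varepsilon .$$

The parameters verify 0 ≤ α ≤ 1/8, M ≥ 1 and σ ≤ min(10⁻⁶, 1/M). They will be fixed before ε. The feasible region is the corridor 0 ≤ s ≤ σ₀, and x⁰ is given by u = 0, s = σ.

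**Lemma 3.1.** For small ε the problem belongs to P(K,σ), with K depending only on M. On Ω_a we have

$$s\le7\sigma,\qquad g=-s,\qquad |\varphi'|\le4\varepsilon. \tag{3.2}$$

Every ε-Kuhn-Tucker point in Ω_a has u > U.

**Proof :** We have a ≤ 6σ, and the three terms of f are nonnegative on Ω. Hence s ≤ 7σ and |u/U − 3| ≤ √12 on Ω_a. Since φ′ = ε(u/U − 3), this gives (3.2), i) and ii).

Put e₁ = (1,0) and ξ = Λ′s + φ′. On Ω_a,

$$\nabla f+\lambda\nabla g=\xi e_1+(\Lambda+Ms-\lambda)\nabla s. \tag{3.3}$$

Thus |∇g| ≥ 1 and $\bar\lambda\ge7/8-|\xi|\ge1/2$, which gives iii).

At an ε-Kuhn-Tucker point, the second component of (3.3) gives λ ≥ 1/2, and so s ≤ 2ε. The scalar product of (3.3) with (1, −sin u) gives |ξ| ≤ √2 ε. But u ≤ U would imply ξ ≤ ε/4 − 2ε, a contradiction. □

We call "sections" the intervals [2πj − 1, 2πj + 1] contained in (0,U). For small ε their number J is at least σ/(7ε). A step is "inside a section" if the coordinates u of both its ends lie in that section.

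**Lemma 3.2.** A step along a segment of Ω has |Δu| < 1/2. If it is inside a section, then

$$(\Delta u)^2\le16\,S,\qquad\text{where } S=\max(s,\,s+\Delta s). \tag{3.4}$$

An admissible sequence reaching u > U contains, for each section, a run of consecutive steps inside it along which u increases by at least 1.

**Proof :** Along a nonvertical segment, s is a function of u with second derivative cos u.

An interval of length 1/2 contains an interval of length 1/8 at distance at least 1/8 from the zeros of the cosine. There |cos u| > 1/9. The second difference of s, taken at the ends and the midpoint of this smaller interval, would exceed 1/(9·16²) > 2σ₀ in absolute value. This is impossible in Ω, so |Δu| < 1/2.

In a section cos u ≥ 1/2. At the midpoint of the segment, s is therefore at most S − (Δu)²/16. This proves (3.4).

Finally, take the first iterate with u ≥ 2πj + 1/2 and the last preceding one with u ≤ 2πj − 1/2. As |Δu| < 1/2, these two iterates and all those between them lie in the section. □

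We call these J disjoint runs "crossings".

**Lemma 3.3.** Let $A_1=\nabla s^TB^{-1}\nabla s$, $A_2=\nabla s^TB^{-1}e_1$ and η = Λ + Ms − λ₀. Under (2.1), on Ω_a,

$$\eta=qs+e,\qquad q=\frac{r(\Lambda+Ms)-A_2\Lambda'}{A_1+rs},\qquad |e|\le6\beta^2\varepsilon. \tag{3.5}$$

For an admissible step,

$$\Delta L=(s+\Delta s)\,\Delta\Lambda+\eta\,\Delta s+\tfrac M2(\Delta s)^2+\Delta\varphi, \tag{3.6}$$

$$L'=(\Lambda's+\varphi')\Delta u+\eta\,(\Delta s+R). \tag{3.7}$$

Here |Δφ| ≤ 4ε|Δu|, and inside a section −(Δu)²/2 ≤ R ≤ −(Δu)²/4.

**Proof :** By (3.3), δ = ξe₁ + η∇s. Equations (1.2) then give

$$A_1\eta+A_2\xi=rs(\Lambda+Ms-\eta).$$

Solving for η, we get (3.5) with e = −A₂φ′/(A₁ + rs). The bound on e follows from β⁻¹ ≤ A₁ ≤ 2β and |A₂| ≤ √2 β.

Formula (3.6) is the exact increment of f − λ₀s. Formula (3.7) holds with R = cos(u + Δu) − cos u + Δu sin u, and Taylor's theorem bounds R. □

## 4. THE LOWER BOUND THEOREM

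### Variable metric

Take α = 0 and M = 1. Then q ≥ q₀ = 1/(2β² + 1) for all pairs verifying (2.1).

We shall regard s² as a reserve. Any step adds little to it, and a fast crossing uses much of it. The constants in the next lemma depend only on β and c.

**Lemma 4.1.** There exist C₁, θ > 0 such that, for small ε:

1) every admissible step has Δ(s²) ≤ C₁ε;

2) a crossing with at most θε^{-1/3} steps decreases s² by at least ε^{2/3}.

**Proof :** From ΔL ≤ 0 and (3.6),

$$qs\,\Delta s+\tfrac12(\Delta s)^2\le4\varepsilon|\Delta u|+6\beta^2\varepsilon|\Delta s|\le8\beta^2\varepsilon.$$

When Δs > 0, the left side is at least q₀Δ(s²)/2. This proves 1).

Consider now a step inside a section. Condition (1.3) implies ΔL ≤ cL′, so that

$$(1-c)\eta\,\Delta s+\tfrac12(\Delta s)^2-c\eta R\le8\varepsilon|\Delta u|.$$

Substitute η = qs + e and use |eΔs| ≤ (Δs)²/4 + e². We get

$$(1-c)\,qs\,\Delta s+\tfrac14(\Delta s)^2+\tfrac c4\,qs\,(\Delta u)^2\le C_2\,\varepsilon\,(|\Delta u|+\varepsilon). \tag{4.1}$$

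Choose A ≥ 1 with 2C₂/A³ < min(1/4096, cq₀/256). Call the step long if |Δu| ≥ Aε^{1/3}, and short otherwise.

For a long step, the right side of (4.1) is at most 2C₂(Δu)⁴/A³. If s < (Δu)²/32, then (3.4) gives Δs > (Δu)²/32. The left side then exceeds (Δu)⁴/4096, which is impossible. Hence s ≥ (Δu)²/32, and the right side is at most cqs(Δu)²/8. It follows that

$$\Delta s\le-\tfrac c8(\Delta u)^2 .$$

For a short step with Δs > 0, inequality (4.1) gives Δs ≤ C₃ε^{2/3}.

Suppose that a crossing has m ≤ θε^{-1/3} steps, with θA ≤ 1/2. The short steps advance u by at most 1/2, so the long ones advance it by at least 1/2. By the Cauchy-Schwarz inequality, the sum of (Δu)² over the long steps is at least 1/(4m). The total change of s is then at most

$$-\frac c{32m}+mC_3\varepsilon^{2/3}\le-\Big(\frac c{32\theta}-C_3\theta\Big)\varepsilon^{1/3}.$$

For θ small this is at most −ε^{1/3}. Since s stays nonnegative, 2) follows. □

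**Proof of Theorem 2.1 a) :** Let an admissible sequence reach an ε-Kuhn-Tucker point in N steps. By Lemmas 3.1 and 3.2 it contains J ≥ σ/(7ε) crossings.

If at least half of them have more than θε^{-1/3} steps, then N ≥ Jθε^{-1/3}/2. Otherwise, adding all the changes of s², we obtain

$$0\le\sigma^2+C_1\varepsilon N-\tfrac12J\varepsilon^{2/3}.$$

In both cases N ≥ γε^{-4/3} for small ε. □

### Fixed metric

Take α = 1/8 and M = 4β² + 6, and let (B,r) be constant. The coefficient q of (3.5) is now one smooth function of (u,s). It is periodic in u and independent of σ and ε.

By periodicity we describe each section as [−1,1]. There 1/16 ≤ Λ′ ≤ 1/8 and |q(u,0)| ≤ 2β².

Follow the solution of du/ds = −q(u,s)/Λ′(u) from a point (u,s) down to s = 0, and call W(u,s) the final value of u. There is s* > 0 such that W is smooth on [−1,1] × [0,s*], and on this rectangle

$$W(u,0)=u,\qquad W_s=\frac q{\Lambda'}\,W_u,\qquad \tfrac12\le W_u\le2,\qquad |q|\le\tfrac M2-2. \tag{4.2}$$

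The pairs verifying (2.1) form a compact set. So s*, and bounds for the first two derivatives of W, can be taken to depend only on β. We require 7σ ≤ s*.

**Lemma 4.2.** If σ is small enough in terms of β and c, every admissible step inside a section has ΔW ≤ C√ε.

**Proof :** The constants below depend only on β and c. Take D ≥ 128M/c with D ≥ 2 max|W_s|. There are three possibilities.

1) Δu ≤ −D|Δs|. The mean value theorem and W_u ≥ 1/2 give ΔW ≤ 0.

2) Δu > D|Δs|. Condition (1.3) implies ΔL + cL′ ≤ 0. In this sum, by (3.6) and (3.7), the terms containing ΔΛ and Λ′ add up to at least cSΔu/16. Dropping M(Δs)²/2 and dividing by Δu, we get

$$\frac c{16}S\le(MS+6\beta^2\varepsilon)\Big(\frac2D+\Delta u\Big)+8\varepsilon .$$

By (3.4), Δu ≤ 4√(7σ), so MΔu ≤ c/64 when σ is small. Also 2M/D ≤ c/64. Hence S ≤ Cε. Using (3.4) again, Δu ≤ C√ε, and the result follows.

3) |Δu| ≤ D|Δs|. Then |eΔs + Δφ| ≤ C₄ε|Δs|. If |Δs| ≤ C₄ε, we have ΔW ≤ Cε at once. Otherwise write (3.6) as

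$$\Delta L=(s+\Delta s)(\Delta\Lambda+q\Delta s)+\Big(\frac M2-q\Big)(\Delta s)^2+e\Delta s+\Delta\varphi .$$

Since ΔL ≤ 0, M/2 − q ≥ 2 and 0 < s + Δs ≤ 7σ, we deduce

$$\Delta\Lambda+q\Delta s\le-\frac{(\Delta s)^2}{7\sigma}.$$

Taylor's theorem and (4.2) now give

$$\Delta W\le\frac{W_u}{\Lambda'}(\Delta\Lambda+q\Delta s)+C_5(\Delta s)^2\le\Big(C_5-\frac4{7\sigma}\Big)(\Delta s)^2.$$

This is nonpositive for σ small. □

**Proof of Theorem 2.1 b) :** We have |W − u| ≤ Cσ on the iterates of a crossing. For σ small, each crossing therefore increases W by at least 1/2. By Lemma 4.2 it has at least ε^{-1/2}/(2C) steps, and there are at least σ/(7ε) crossings.

Part a) holds for this same σ, so one class P(K,σ) serves for both parts. □

## 5. ATTAINMENT OF THE BOUNDS

Consider any problem in P(K,σ). Since c ≤ 1/2, it is enough to verify ΔL ≤ −|L′|/2. Unless otherwise indicated, the constants C and O(·) depend only on n, K, σ and β.

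A constant pair can be reduced to the form (bI,1). Indeed, the change of variables x ↦ B^{1/2}x preserves admissibility, turns B into I, and changes K and ε by bounded factors. Moreover (I,r) and (rI,1) give the same λ₀. So from now on r = 1 and B = bI.

Call h = −g the "height", and let ν = −∇g/|∇g|². Along the flow of ν, the height increases at rate 1 and f increases at rate $\bar\lambda$. Where iii) applies, (1.2) gives $0<\lambda_0<\bar\lambda$, hence |δ| ≤ K, and

$$\eta:=\delta^T\nu=\bar\lambda-\lambda_0=\frac{bh\bar\lambda}{|\nabla g|^2+bh}. \tag{5.1}$$

**Lemma 5.1.** From a point of Ω_a with height h ∈ (0,σ], any height h′ ∈ (0,h) on the same flow line is reached in O(1 + log(h/h′)) admissible steps.

**Proof :** Going down the flow line decreases f, so the line stays in Ω_a. For a step which lowers the height by t, both ΔL and L′ equal −ηt + O(t²). By (5.1), η ≥ h/C. On the segment, g ≤ −(h − t) + Ct². Hence the step is admissible whenever t/h is below a fixed constant. □

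The flow line of x⁰ meets the boundary in the set

$$\Gamma=\{g=0,\ f\le a-\sigma/K\}.$$

Fix z ∈ Γ. Write the boundary near z as a graph over its tangent hyperplane,

$$X(v,0)=z+v+\zeta(v)\nu(z),\qquad v\perp\nabla g(z).$$

Let X(v,h) be the point of height h on the flow line of X(v,0), and put F = f∘X.

By the implicit function theorem and smooth dependence on initial data, X is defined for |v| and h ≥ 0 below a constant independent of z. It takes its values in Ω_a. Its derivatives up to order 4, and the inverse of its Jacobian, are uniformly bounded. In these coordinates L(λ₀,·) is F − λ₀h. Its gradient at the current point is (∇_vF, η), so

$$|\delta|\le C(|\nabla_vF|+h). \tag{5.2}$$

Given a small radius ℓ, we use Ekeland's device [5]. Let v* minimize

$$F(v,0)+\varepsilon|v|/2\quad\text{on } |v|\le\ell,$$

and call z* = X(v*,0) ∈ Γ the "successor" of z.

If |v*| = ℓ, then f(z*) ≤ f(z) − εℓ/2. Along a chain of successors this happens at most 2K/(εℓ) times.

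If |v*| < ℓ, we call the successor "final". Then |∇_vF(v*,0)| ≤ ε/2. The graph parametrization does not shorten tangent vectors, so $|\nabla f+\bar\lambda\nabla g|\le\varepsilon/2$ at z*. All points of its flow line with height at most ε/C are therefore ε-Kuhn-Tucker points.

By Lemma 5.1, the initial and final descents along flow lines cost O(log(1/ε)) steps. It remains to pass from the flow line of z to that of z*.

### Fixed metric

**Proof of Theorem 2.2 b) :** We use steps of order √ε, as second order methods do [11]. Take h = θε and ℓ = θ√h, with θ small. Suppose T = |v*| > 0, and step from X(0,h) to X(v*,h). On the segment, g ≤ −h + Cθ²h < 0.

Put ψ(t) = F(tv*/T, 0). The second derivative of X in v at (0,0) is parallel to ν(z), and δᵀν(z) = O(h). Hence

$$\Delta L=\psi(T)-\psi(0)+O(hT),\qquad L'=T\psi'(0)+O(hT+T^3).$$

The minimality of v* gives

$$\psi(T)-\psi(0)\le-\varepsilon T/2,\qquad \psi'(T)\le-\varepsilon/2,\qquad \psi(T)\le\psi(-T).$$

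Apply the trapezoidal rule to ψ′ with the second inequality, and Taylor's theorem with the third. We get

$$2\big(\psi(T)-\psi(0)\big)+\varepsilon T/2-CT^3\le T\psi'(0)\le CT^3 .$$

All the error terms are O(θεT). For θ small, 2ΔL ≤ L′ ≤ −2ΔL, so the step is admissible. The number of these steps is at most 1 + 2K/(εℓ), which is of order ε^{-3/2}. □

### Variable metric

The idea is to move downwards with the large matrix and upwards with the small one. The test then credits a loss of height with much more than it charges for regaining it.

We choose a small constant κ, then a small constant θ, and finally take ε small. Put

$$H=(\theta^2\varepsilon)^{2/3},\qquad \ell=\theta\sqrt H,\qquad\text{so that}\quad \varepsilon\ell=H^2/\theta .$$

Suppose that the current iterate is X(0,h), with H ≤ h ≤ ε^{1/7}. Define

$$h_j=(1+j\kappa)h,\qquad \mu=\frac{\bar\lambda(z)}{|\nabla g(z)|^2},\qquad w=\kappa\mu h^2,$$

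$$G_j(\rho)=\max_{|v|\le\rho}|\nabla_vF(v,h_j)|,\qquad G=\max(G_2,G_{14}).$$

The number μ lies between two positive constants. Comparing ∇_vF(v,·) with the affine function which agrees with it at h₂ and h₁₄, we obtain

$$G_j\le\tfrac32G+C\kappa^2h^2\quad(-1\le j\le14),\qquad \max_{|v|\le\rho}|\nabla_vF(v,0)|\le\frac G\kappa+Ch^2. \tag{5.3}$$

**Lemma 5.2.** Let ρ ≤ ℓ and ρG(ρ) ≤ 10⁵w. Consider a step from X(v,h_i) to X(v′,h_j), where |v|, |v′| ≤ ρ, −1 ≤ i, j ≤ 14 and b ∈ {1, 10⁶}. Its segment is strictly feasible, and

$$\big|\Delta L-[F(v',h_j)-F(v,h_j)]-(j-i)bw\big|\le w/2, \tag{5.4}$$

$$\big|L'-\nabla_vF(v,h_i)^T(v'-v)-(j-i)bw\big|\le w/2. \tag{5.5}$$

If j = i − 1 and b = 10⁶, the step is admissible.

**Proof :** We have ρ² ≤ θ²h. On the segment, g ≤ −h/2 + C(ρ² + κ²h²) < 0.

By (5.1),

$$\eta\,(h_j-h_i)=(j-i)\,bw\,\big(1+O(\kappa+\rho+h)\big).$$

The remaining error in (5.4) is O(κ²h²) = O(κw).

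The remaining error in (5.5) is O(|δ|(ρ² + κ²h²)). By (5.2), (5.3) and |δ| ≤ K, it is at most

$$C(G\rho^2+h\rho^2+\kappa^2h^2)\le C(\rho+\theta^2/\kappa+\kappa)\,w .$$

With our order of choice of κ, θ and ε, this proves (5.4) and (5.5).

Inequality (5.3) also gives

$$2\rho G_i\le3\cdot10^5w+w/2\qquad(-1\le i\le14). \tag{5.6}$$

For j = i − 1 and b = 10⁶, it follows that ΔL ≤ −(7·10⁵ − 1)w and |L′| ≤ (13·10⁵ + 1)w. Hence ΔL ≤ −|L′|/2. □

**Lemma 5.3.** If ℓG(ℓ) > 10⁵w, three admissible steps lead from X(0,h) to X(0,h₁) or to X(0,h₁₃).

**Proof :** By continuity there is ρ < ℓ with ρG(ρ) = 10⁵w. Write G = G(ρ). Take j ∈ {2,14} with G_j = G, and let ψ = F(·,h_j).

We first prove an inequality of Markov type:

$$\|\nabla^2\psi\|\le20G/\rho\quad\text{on } |v|\le\rho. \tag{5.7}$$

Let Q be the Taylor polynomial of degree 2 of ∇ψ at 0. For θ small, Cρ⁴ ≤ Cθ⁴h² ≤ ρG. Hence, on the ball,

$$|\nabla\psi-Q|\le G,\qquad \|\nabla^2\psi-DQ\|\le G/\rho,\qquad |Q|\le2G .$$

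Comparing the values at v, −v and 0, we see that the linear part of Q is bounded by 2G on the ball, and the quadratic part by 4G. By polarization, the associated bilinear map is bounded by 8G. Thus ‖DQ‖ ≤ 18G/ρ, and (5.7) follows.

Let $\bar v$ be a point of the ball where |∇ψ| = G, and put

$$\tau=\nabla\psi(\bar v)/G,\qquad v_1=\big(1-\tfrac1{400}\big)\bar v,\qquad v_2=v_1-\tfrac\rho{400}\,\tau .$$

The segment [v₁,v₂] lies in the ball, within distance ρ/200 of $\bar v$. By (5.7), τᵀ∇ψ ≥ 0.9G on it, so

$$\psi(v_2)-\psi(v_1)\le-0.9\,\rho G/400=-225\,w .$$

Make the steps

$$X(0,h_0)\to X(v_1,h_{-1})\to X(v_2,h_j)\to X(0,h_{j-1}),$$

with b = 10⁶, 1 and 10⁶ respectively. The first and the third are admissible by Lemma 5.2. For the second, (5.4) to (5.6) give

$$\Delta L\le(-225+15+1)w=-209\,w,\qquad |L'|\le(375+15+1)w=391\,w .$$

So it is admissible too. □

**Proof of Theorem 2.2 a) :** We construct the sequence as follows.

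*Step 0.* Go down the flow line of x⁰ to the height h = H. Let z be the foot of this line.

*Step 1.* If ℓG(ℓ) > 10⁵w, make the three steps of Lemma 5.3, update h, and repeat Step 1.

*Step 2.* Otherwise move to X(v*,h₋₁) with b = 10⁶. This is admissible by Lemma 5.2. Replace (z,h) by (z*,h₋₁).

*Step 3.* If the successor was final, go down its flow line to an ε-Kuhn-Tucker point and stop. Otherwise go to Step 1.

We check that H ≤ h ≤ ε^{1/7} whenever Step 1 is entered. The height increases only when 10⁵κμh² < ℓG(ℓ) ≤ Cℓ. So it never exceeds a constant times ε^{1/6}, which gives the upper bound.

For the lower bound, suppose that h ≤ 2H and that the successor is not final. Then |∇_vF(v,0)| ≥ ε/2 at some point with |v| ≤ ℓ. Since h² = O(ε^{4/3}), inequality (5.3) gives G(ℓ) ≥ κε/4. For θ small,

$$\ell G(\ell)\ge\frac{\kappa H^2}{4\theta}>10^5w .$$

Thus a move to a successor which is not final occurs only when h > 2H, and it leaves the height above H.

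Let N₁ be the number of applications of Lemma 5.3, and N₂ the number of executions of Step 2. We know that N₂ ≤ 1 + 2K/(εℓ), which is of order ε^{-4/3}. Since the height stays below 1,

$$H\,(1+\kappa)^{N_1}(1-\kappa)^{N_2}\le1 .$$

Hence N₁ is at most a constant times N₂ + log(1/ε). The total number of steps is 3N₁ + N₂ + O(log(1/ε)), and the theorem is proved. □

## 6. CONSEQUENCES AND LIMITATIONS

Take β ≥ 10⁶ and c ≤ 1/2. On the problem of Theorem 2.1 b), each constant pair verifying (2.1) needs on the order of ε^{-3/2} steps. Switching between two of these same pairs solves it in O(ε^{-4/3}) steps. A variable metric thus helps through its effect on the linear search alone. By Theorem 2.1 a), no updating rule verifying (2.1) gives a smaller worst case exponent.

The problems (3.1) satisfy assumptions i) to iv) of [6]. The solution is u = 3U, s = 0, and its multiplier is at least 7/8. The curvature χ of the Lagrangian on the tangent line lies between ε²/(2σ) and ε²/σ. Our proofs count the steps made before u exceeds U, that is, before one third of the way to the solution is covered. On the problem of part a), any superlinear phase of an admissible sequence is therefore preceded by Ω(χ^{-2/3}) iterations.

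The obstruction comes from the test (1.3), and not from feasibility alone. On the same problems, O(1/ε) feasible segments with ends in Ω_a reach the solution: keep the ends at s = σ/2, take Δu ≤ √σ, and descend vertically at u = 3U.

The lower bounds use the requirement that the iterates stay in Ω_a. We make no claim about methods which leave this set.

Theorem 2.2 shows that the exponents cannot be raised for admissible sequences on P(K,σ). Its sequences use exact local knowledge of f and g, and are not proposed as a practical algorithm. We have not proved that the exponent 4/3 is attained when every step must have L′ < 0, or with several constraints, or when multipliers may vanish. The lower bounds remain valid in each of these settings.

## REFERENCES

[1] X. Allamigeon, P. Benchimol, S. Gaubert, M. Joswig, "Log-barrier interior point methods are not strongly polynomial", SIAM J. Appl. Algebra Geom. 2 (2018).

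[2] Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford, "Lower bounds for finding stationary points I", Math. Programming 184 (2020).

[3] C. Cartis, N. I. M. Gould, Ph. L. Toint, "On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems", SIAM J. Optim. 20 (2010).

[4] M. J. D. Powell, "A fast algorithm for nonlinearly constrained optimization calculations", Lecture Notes in Mathematics 630 (1978). (The metric update adopted in [6].)

[5] I. Ekeland, "On the variational principle", J. Math. Anal. Appl. 47 (1974).

[6] J. Herskovits, "A two-stage feasible direction algorithm including variable metric techniques for nonlinear optimization problems", INRIA research report (1982).

[7] J. Herskovits, "Feasible direction interior-point technique for nonlinear optimization", J. Optim. Theory Appl. 99 (1998).

[8] O. Hinder, Y. Ye, "Worst-case iteration bounds for log barrier methods for problems with nonconvex constraints", arXiv:1807.00404.

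[9] F. Jarre, "On Nesterov's smooth Chebyshev-Rosenbrock function", Optim. Methods Softw. 28 (2013).

[10] Y. Nabou, I. Necoara, "Moving higher-order Taylor approximations method for smooth constrained minimization problems", arXiv:2402.15022.

[11] Yu. Nesterov, B. T. Polyak, "Cubic regularization of Newton method and its global performance", Math. Programming 108 (2006).

[12] E. R. Panier, A. L. Tits, J. Herskovits, "A QP-free, globally convergent, locally superlinearly convergent algorithm for inequality constrained optimization", SIAM J. Control Optim. 26 (1988).

[13] "The Ω(ε⁻²) complexity barrier for nonconvex constrained optimization despite higher-order smoothness", arXiv:2612.32206.
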